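# Simplifying Latent Graph Search via Attention-Only Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. proved that a one-layer, single-head looped transformer of width $2n$ decides directed reachability in logarithmically many loops, with some edges stored in its weights and the rest given in context. We give a shorter proof in the same model. The stored graph is placed in the query and value matrices, and the MLP is set to zero. One computation then shows that a loop squares the adjacency matrix of the combined graph, so after $i\ge1$ loops the state records exactly the pairs at distance at most $2^i$. This removes the MLP analysis, the two-sided induction and the fixed-point argument of the original proof. The construction works for every threshold in $(0,1)$ and saves one loop whenever the largest finite distance is at least two.

## 1 Introduction

Multi-hop reasoning requires a language model to chain facts it has memorized with facts it reads in the prompt. In their study of looped language models, Zhu et al. [1] formalize this as reachability in the union of a hidden graph $G$ and a context graph $G_{\mathrm{ctx}}$. Their main theorem (Theorem 1 in [1], stated formally as Theorem 2) says that $1+\lceil\log_2\max\{1,D\}\rceil$ loops of one layer suffice, where $D$ is the largest finite distance in the union.

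Their construction uses two mechanisms: attention composes known paths, and the MLP inserts hidden edges. Each is verified separately. The resulting states are then bounded from below and above by induction, and the final state is shown to be a fixed point. This suggests a question:

> **Can one attention head merge the two graphs and square the result in a single operation?**

It can, and one formula verifies it. The complete proof is in Appendix A and relies on no outside result.

### Our Contribution

- **One mechanism.** The query and value maps are scaled copies of one matrix, the key map is the identity, and the MLP is zero.
- **An exact invariant.** The state after $i\ge1$ loops is the $2^i$-th Boolean power of the combined adjacency matrix with self-loops. Correctness, the loop count and stability under extra loops all follow from this identity.
- **The full theorem, slightly strengthened.** We keep the width, finite softmax, input and readout of [1]. The loop count drops to $\lceil\log_2\max\{2,D\}\rceil$, and the threshold need not shrink with $n$.

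## 2 Related Works

The closest work is [1], which contains the only earlier proof we know for this model. We take from it the problem, the architecture, and the plan of implementing repeated squaring by thresholded attention. Computing transitive closure through Boolean matrix products is classical [2]. Other relevant work falls into two groups.

**Perspective 1: Attention as Matrix Powering.** Merrill and Sabharwal [3] solve reachability with a fixed-width looped transformer and $n^3$ padding tokens. Yehudai et al. [4] compute adjacency powers at linear width, using one-hot identifiers to turn adjacency vectors into attention scores. We use the same device. Ye et al. [5] and Yang et al. [6] obtain matrix powers without an MLP for undirected graphs, using ReLU and linear attention respectively. Ma and Sojoudi [7] double a directed search radius per layer with several linear-attention heads. These models differ from the single softmax head of [1], and the constructions have no hidden graph.

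**Perspective 2: Storage and Amplification in the Value Matrix.** Nichani et al. [8] show that facts can be stored in value matrices as well as in MLPs. Giannou et al. [9] multiply matrices by letting a large score dominate the softmax denominator and rescaling the output. Xue et al. [10] use large value weights followed by clipping to carry out Boolean inference. Our construction combines these ideas. What we add is that self-loops supply the dominant score, and that rescaling then makes the sum of two adjacency matrices act as their union.

## 3 Understanding Reachability from an Attention-Only Viewpoint

**Theorem 1 (Informal).** *In the model of [1], a single looped attention head of width $2n$, with no MLP, finds exactly the pairs at distance at most $2^i$ in $G+G_{\mathrm{ctx}}$ after $i\ge1$ loops. Its weights do not depend on the context graph or the query.*

In the table below, $A$ is the adjacency matrix of $G$ and $R_i$ is the relation held after $i\ge1$ loops. The matrix $C$ is the combined adjacency matrix with self-loops, and $C^*$ is its transitive closure. Powers are Boolean.

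| | Zhu et al. [1] | This paper |
|---|---|---|
| Sublayers to analyze | attention and MLP | attention |
| One loop | $R\mapsto R\lor R^2\lor A$ | $R\mapsto(A\lor R)^2$ |
| Invariant | $C^{2^{i-1}}\le R_i\le C^*$ | $R_i=C^{2^i}$ |
| Loops, for $D\ge2$ | $1+\lceil\log_2D\rceil$ | $\lceil\log_2D\rceil$ |
| Threshold | $1/(2n)$ | any $\tau\in(0,1)$ |

**A linear map only gives the sum.** We would like to use the union of $G$ and the current relation as both scores and values. The query and value maps are linear, so they provide the sum $M$ of the two matrices instead, with entries $0$, $1$ and $2$. A sharp softmax concentrates on the entries equal to $2$, and so selects the intersection.

**Amplification recovers the union.** Put a self-loop at every vertex in both summands. Every column of $M$ then has maximum exactly $2$, which determines each softmax denominator up to a factor of $n$. Use scores $(2\log\lambda)M$ and multiply the values by $\lambda^3$. Up to that factor of $n$, the entries $0,1,2$ receive weights $\lambda^{-1},\lambda,\lambda^3$. For large $\lambda$, every edge of the union has large weight and every non-edge has small weight. The threshold erases the remaining differences.

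## 4 Conclusion

The reachability theorem of [1] follows from one fact: a thresholded softmax head can square the union of a stored relation and a relation in its state. The algorithm is still repeated squaring, but merging the graphs inside attention makes every state after the input an exact power. Like the original theorem, this concerns expressivity and makes no claim about what training finds.

## Appendix A. Theory: exact squaring with one attention head

The setting is that of [1, Appendix B.5], except that we allow any threshold $\tau\in(0,1)$, where [1] fixes $\tau=1/(2n)$. We write $I$ for the $n\times n$ identity and $\lor$ for entrywise OR. Powers of $0/1$ matrices are Boolean, and $\log$ without a subscript is natural.

**Definition 1 (Reachability with a hidden graph).** Let $G$ and $G_{\mathrm{ctx}}$ be directed graphs on $\{1,\dots,n\}$, and let $G+G_{\mathrm{ctx}}$ be their union. The query $(s,t)$ asks whether the union has a path from $s$ to $t$, possibly of length zero. The largest finite distance in the union is denoted by $D$, so $0\le D\le n-1$.

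**Transformer architecture.** The state is a matrix $H\in\mathbb R^{2n\times n}$ with one column per token. Every loop uses the same parameters $Q,K,V,W_1,W_2\in\mathbb R^{2n\times2n}$:

$$
\begin{aligned}
\mathrm{Attn}(H)&=VH\,\mathrm{softmax}_{\mathrm{col}}(H^\top K^\top QH),\\
H_{i+1/2}&=\mathrm{LN}_\tau\big(H_i+\mathrm{Attn}(H_i)\big),\\
H_{i+1}&=\mathrm{LN}_\tau\big(H_{i+1/2}+W_2\,\mathrm{ReLU}(W_1H_{i+1/2})\big).
\end{aligned}
$$

The softmax acts on each column, without a mask. The map $\mathrm{LN}_\tau$ sends entries greater than $\tau$ to $1$ and all others to $0$. In particular, it fixes every $0/1$ matrix.

**Input format.** Let $A$ and $A_{\mathrm{ctx}}$ be the adjacency matrices of the two graphs, with entry $(t,s)$ marking the edge $s\to t$. The input is

$$
H_0=\begin{bmatrix}I\\R_0\end{bmatrix},\qquad R_0=I\lor A_{\mathrm{ctx}}.
$$

Write $R_i$ for the lower block of $H_i$. After $i$ loops, the answer to $(s,t)$ is $(R_i)_{ts}$.

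**Theorem 2 (One head doubles the search radius).** *For every $n\ge1$, hidden graph $G$ and threshold $\tau\in(0,1)$, there are parameters with $W_1=W_2=0$ such that, for every context graph, every query $(s,t)$ and every $i\ge1$,*

$$
(R_i)_{ts}=1\iff G+G_{\mathrm{ctx}}\text{ has a path from $s$ to $t$ of length at most }2^i.
$$

*Hence all queries are answered correctly after $i$ loops, for every $i\ge\lceil\log_2\max\{2,D\}\rceil$.*

Taking $\tau=1/(2n)$ gives the theorem of [1], including correctness after extra loops and the bound for unknown $D$, because

$$
\lceil\log_2\max\{2,D\}\rceil\le1+\lceil\log_2\max\{1,D\}\rceil\le1+\lceil\log_2\max\{1,n-1\}\rceil.
$$

*Proof.* Put $B=I\lor A$ and $\lambda=2n/\tau$. Take $W_1=W_2=0$ and

$$
K=I_{2n},\qquad
Q=2\log\lambda\begin{bmatrix}B&I\\0&0\end{bmatrix},\qquad
V=\lambda^3\begin{bmatrix}0&0\\B&I\end{bmatrix}.
$$

**One loop.** Let $H=\begin{bmatrix}I\\R\end{bmatrix}$, where $R$ is a $0/1$ matrix with unit diagonal. Then $M=B+R$ has entries in $\{0,1,2\}$ and diagonal entries $2$. The scores are $(2\log\lambda)M$ and the values are $\lambda^3\begin{bmatrix}0\\M\end{bmatrix}$. So $H+\mathrm{Attn}(H)$ has upper block $I$ and lower block $X$, where

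$$
X_{ts}=R_{ts}+\frac1{z_s}\sum_{k=1}^nM_{tk}\,\lambda^{2M_{ks}-1},
\qquad z_s=\sum_{k=1}^n\lambda^{2M_{ks}-4}\in[1,n].
$$

- If $M_{tk}M_{ks}>0$ for some $k$, that term alone gives $X_{ts}\ge\lambda/n>\tau$.
- Otherwise each term $M_{tk}\lambda^{2M_{ks}-1}$ is at most $2/\lambda$, and taking $k=s$ shows $R_{ts}\le M_{ts}=0$. Thus $X_{ts}\le2n/\lambda=\tau$.

Since $M$ is positive exactly where $B\lor R$ is $1$, the loop replaces $R$ by $(B\lor R)^2$, which again has unit diagonal.

**Iteration.** The matrix $C=B\lor R_0$ is the adjacency matrix of $G+G_{\mathrm{ctx}}$ with all self-loops added. So for $m\ge1$, the power $C^m$ marks the pairs at distance at most $m$, and in particular contains $B$. The first loop therefore produces $C^2$, and each later loop squares the current matrix. Hence $R_i=C^{2^i}$. $\qquad\blacksquare$

**Scope and computational cost.** As in [1], a loop takes $O(n^3)$ arithmetic operations, and the result assumes adjacency-column input, a threshold and full attention. Full attention is necessary for this input and readout. Under a causal mask, token $1$ sees only itself, so for edgeless $G$ it answers $(1,3)$ identically on the contexts $\{1\to2\}$ and $\{1\to2,\ 2\to3\}$.

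**Alternative weight scaling.** At $\tau=1/(2n)$, our nonzero value weights equal $64n^6$, whereas the weights in [1] are $O(\log n)$. The theorem places no bound on the weights, but the smaller size is also attainable. Let $J$ be the all-ones $n\times n$ matrix and replace $V$ by

$$
V'=\begin{bmatrix}0&0\\B+\tau(1-\lambda^{-3})J&I\end{bmatrix}.
$$

Softmax columns sum to one, so each entry $y$ in the lower block of the attention output becomes $\tau+\lambda^{-3}(y-\tau)$. This is nonnegative, and it exceeds $\tau$ exactly when $y$ does. Since the residual is $0$ or $1$, all states are unchanged. The entries of $V'$ lie in $[0,2)$ and those of $Q$ are $O(\log n)$. The price is that these outputs lie closer to the threshold by a factor of $\lambda^3$.
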